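# A GLIVENKO–CANTELLI THEOREM FOR INDICATORS CENTERED AT THEIR OWN PAST

Claude

*Autonomous unpublished manuscript*

**SUMMARY.** Let $X_1,X_2,\ldots$ be real random variables with common law $\mu$. Center each indicator $1\{X_k\le s\}$ at its conditional probability given the earlier indicators at the same level $s$. We show that the averages of the centered indicators tend to zero uniformly in $s$, almost surely, for every such sequence if and only if $\mu$ is discrete with finite Shannon entropy. The exact condition for $L_1$ convergence is also found, and both conditions remain necessary among stationary ergodic sequences. Sufficiency comes from a finite sample bound that holds for arbitrary joint laws. The same entropy condition is exact for the Shannon–McMillan–Breiman theorem to hold uniformly in $s$ for all stationary ergodic sequences with marginal $\mu$.

*AMS subject classifications.* Primary 60F15, 60F25; secondary 60G42, 94A17.

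*Key words and phrases.* Uniform laws of large numbers, martingale differences, entropy, clipped time series.

## 1. Introduction

The Glivenko–Cantelli theorem holds for every stationary ergodic sequence (Tucker, 1959). Adams and Nobel (2010) extended this to countable Vapnik–Chervonenkis classes, and van Handel (2013) to separable universal Glivenko–Cantelli classes on standard spaces. Centering at conditional expectations has been studied by Berti, Pratelli and Rigo (2012) and by Rakhlin, Sridharan and Tewari (2015), among others. In all this work the conditioning is the same for every index.

Datta and Hannan (1997) proposed a wider framework, in which each index $s$ has its own filtration, required only to contain the past of the summands at $s$. They reduce their hypotheses to conditions on the uncentered summands when the filtration is common to all indices. This leaves a question at the other extreme. Take the smallest filtration they allow and the simplest summands, $Y_k(s)=1\{X_k\le s\}$. When does

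$$\sup_s\Big|\frac1n\sum_{k=1}^n\big\{Y_k(s)-E\big(Y_k(s)\mid Y_1(s),\ldots,Y_{k-1}(s)\big)\big\}\Big|\to0\ ?\tag{1.1}$$

The terms are the innovations of the series clipped at level $s$ (for clipped series, see Kedem, 1980). We have not found (1.1) treated in the literature.

If the conditioning were on $X_1,\ldots,X_{k-1}$, convergence would hold for every stationary ergodic sequence, because the averaged conditional distribution functions are monotone in $s$. In (1.1) the centering is not monotone, and the answer turns out to involve entropy. For a law $\mu$ on $\mathbb R$, put $\iota(x)=-\log\mu\{x\}\in[0,\infty]$, and consider

$$H(\mu)=\int\iota\,d\mu<\infty,\tag{1.2}$$

$$t\,\mu(\iota>t)\to0\quad\text{as }t\to\infty.\tag{1.3}$$

These are the conditions of Kolmogorov and of Feller, applied to the self-information $\iota$. We prove that (1.1) holds almost surely for all sequences with marginal $\mu$ exactly when (1.2) holds, and in $L_1$ exactly when (1.3) holds. In particular, every continuous law is the marginal of a stationary ergodic sequence for which (1.1) fails.

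Sufficiency follows from an inequality in terms of the information that one observation shares with the others. It needs neither stationarity nor mixing, and it gives (1.1) for many sequences with continuous marginals. Our measure of information is the approximate max-information of Dwork et al. (2015), applied to one coordinate at a time as in the erasure entropy of Verdú and Weissman (2008).

Section 3 discusses the conditions. It also shows that the theorem of Datta and Hannan can fail when the filtration varies with $s$, so (1.1) cannot be obtained by checking their hypotheses. Section 4 gives two applications.

## 2. The Setting, Notation and the Main Results

Let $S$ be the set of rationals and $\|\cdot\|$ the supremum over $S$. Write $W_k(s)=(Y_1(s),\ldots,Y_k(s))$. For a binary word $v$ of length $|v|$, put

$$p(v,s)=P(W_{|v|}(s)=v),\qquad p_k(s)=p(W_k(s),s),\qquad p_0(s)=1.$$

The centered indicators are

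$$Y_k^c(s)=Y_k(s)-E(Y_k(s)\mid W_{k-1}(s))=(2Y_k(s)-1)\Big(1-\frac{p_k(s)}{p_{k-1}(s)}\Big),\tag{2.1}$$

and $M_n(s)=\sum_{k\le n}Y_k^c(s)$. At each fixed $s$, the functions $p_k$ and $Y_k^c$ are almost surely right continuous. Hence any other countable dense set of levels gives the same suprema almost surely.

Let $\pi$ be the law of $(X_1,\ldots,X_n)$. Let $\pi_k$ be the law obtained on replacing $X_k$ by an independent copy. For $t\ge0$ define

$$\delta_k(t)=\sup_B\{\pi(B)-e^t\pi_k(B)\},\qquad \Delta_n(t)=\sum_{k=1}^n\delta_k(t).$$

Thus $\delta_k(t)$ is the total mass of the measure $\sigma_k=(\pi-e^t\pi_k)^+$, and $\pi\le e^t\pi_k+\sigma_k$.

The following lemma shows that the random family of likelihoods is approximated by a nonrandom subfamily of controlled size.

**LEMMA 2.1.** *Let $X_1,\ldots,X_n$ be any real random variables, $n\ge2$. Let $t\ge0$, $1/n\le\epsilon<1$, and let $S_0\subset S$ be finite. There is a nonrandom $G\subset S_0$ with $|G|\le50e^{2t}n^9$ such that the following holds outside an event of probability at most $5\Delta_n(t)/\epsilon+2/n$. For each $s\in S_0$ there is $g\in G$ with*

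$$W_n(s)=W_n(g),\qquad 1-\epsilon\le\frac{p_k(s)}{p_k(g)}\le\frac1{1-\epsilon}\quad(k\le n).\tag{2.2}$$

PROOF. We first smooth the marginals. If $S_0=\{s_1<s_2<\cdots\}$, replace $X_k$ by $\#\{j:s_j<X_k\}+U_k$ and $s_j$ by $j$, where the $U_k$ are independent uniform variables on $(0,1)$. Then apply the average of the $n$ new distribution functions to the variables and to the levels. The indicators at the levels in $S_0$ are almost surely unchanged. The $\delta_k(t)$ do not increase, since the coordinates are transformed separately. We may therefore assume that $S_0\subset[0,1]$ and

$$\sum_kP(X_k\in B)=n\,\mathrm{Leb}(B\cap[0,1])\quad\text{for all Borel }B.$$

Put $K=e^t$, $\Delta=\Delta_n(t)$, $\beta=1/\lceil2Kn^3\rceil$ and $N=\lceil24K^2n^9\rceil$. Divide $[0,1]$ into $N$ intervals of equal length, called cells. Let $G$ consist of the smallest and largest points of $S_0$ in each cell that meets $S_0$. Then $|G|\le2N\le50K^2n^9$.

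For $1\le|v|\le n$, the set $J_v=\{s\in\mathbb R:W_{|v|}(s)=v\}$ is a random interval, possibly empty. Its finite endpoints are among $X_1,\ldots,X_{|v|}$. For a cell $I$, let $\bar p(v,I)=P(J_v\cap I\ne\emptyset)$. Let $B_{v,k}(I)\subset\mathbb R^n$ be the event that $J_v$ is nonempty and $X_k$ is an endpoint of $J_v$ lying in $I$. If $J_v$ meets $I$ without containing it, then almost surely one of these events occurs. So for $s\in I$,

$$0\le\bar p(v,I)-p(v,s)\le K\sum_{k\le|v|}\pi_k(B_{v,k}(I))+\gamma(v,I),\tag{2.3}$$

where $\gamma(v,I)=\sum_{k\le|v|}\sigma_k(B_{v,k}(I))$.

Let $C_{v,k}$ be the event that some real $s$ has $Y_j(s)=v_j$ for all $j\le|v|$ with $j\ne k$. This event does not involve $X_k$, and $B_{v,k}(I)\subset\{X_k\in I\}\cap C_{v,k}$. The first term on the right of (2.3) is therefore at most $\epsilon\tau_v/2$, where

$$\tau_v=\frac{2Kn}{N\epsilon}\sum_{k\le|v|}P(C_{v,k}).$$

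For given $j$ and $k\le j$, at most $2j$ of the events $C_{v,k}$ with $|v|=j$ occur together. Hence $\sum_v\sum_kP(C_{v,k})\le2n^3$, and $\sum_v\tau_v\le4Kn^5/N$.

We now discard three events.

Let $\Omega_1$ be the event that some $J_v$ meets a cell $I$ for which $\gamma(v,I)>\epsilon\bar p(v,I)/2$. For fixed $I$, it suffices to consider the words that satisfy this inequality and have no proper prefix satisfying it, as in the proof of Doob's maximal inequality. The intervals $J_v$ of these minimal words are disjoint, so each $X_k$ is an endpoint of at most two nonempty ones. Thus

$$P(\Omega_1)\le\frac2\epsilon\sum_I\sum_{v\text{ minimal}}\gamma(v,I)\le\frac4\epsilon\sum_k\sum_I\sigma_k(X_k\in I)=\frac{4\Delta}\epsilon.$$

Let $\Omega_2$ be the event that $|X_k-X_l|\le\beta$ for some $k\ne l$. Then

$$P(\Omega_2)\le\sum_k\Big\{\delta_k(t)+K\sum_{l\ne k}\pi_k(|X_k-X_l|\le\beta)\Big\}\le\Delta+2Kn^2\beta\le\Delta+\frac1n.$$

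Let $\Omega_3$ be the event that $\Omega_2$ fails and some $J_v$ meets the nonrandom set $Z_v=\{s\in S_0:p(v,s)\le\tau_v\}$. Divide $[0,1]$ into blocks of length $\beta$. Off $\Omega_2$, every nonempty $J_v$ is longer than $\beta$. If it contains a point of $Z_v$ in some block, it therefore contains the smallest or the largest point of $Z_v$ in that block. Hence

$$P(\Omega_3)\le\frac2\beta\sum_v\tau_v\le\frac{24K^2n^8}N\le\frac1n.$$

Suppose none of the three events occurs, and let $s\in S_0$ lie in the cell $I$. Since $1/N\le\beta$, the cell contains at most one observation. So $W_n(s)=W_n(g)$ for some $g\in G\cap I$. Let $v$ be a prefix of this word. Off $\Omega_3$ we have $\tau_v<p(v,s)\le\bar p(v,I)$, and off $\Omega_1$ we have $\gamma(v,I)\le\epsilon\bar p(v,I)/2$. By (2.3), both $p(v,s)$ and $p(v,g)$ lie between $(1-\epsilon)\bar p(v,I)$ and $\bar p(v,I)$. This proves (2.2). □

**THEOREM 2.1.** *Let $X_1,\ldots,X_n$ be any real random variables, $n\ge2$, and let $a_1,\ldots,a_n$ be nonnegative weights with sum one. For every $t\ge0$,*

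$$E\Big\|\sum_ka_kY_k^c\Big\|\le\Big\{(t+8\log n)\sum_ka_k^2\Big\}^{1/2}+7\Delta_n(t)^{1/2}+\frac4n.\tag{2.4}$$

*For an infinite sequence, $E\|M_n\|/n\to0$ if*

$$\Delta_n(cn)\to0\quad\text{for every }c>0,\tag{2.5}$$

*and $\|M_n\|/n\to0$ almost surely if*

$$\sum_j\Delta_{2^j}(c2^j)<\infty\quad\text{for every }c>0.\tag{2.6}$$

PROOF. Our bounds will not depend on $S_0$, so it suffices to take suprema over a finite $S_0\subset S$. Under (2.2), each of $p_k(s)/p_{k-1}(s)$ and $p_k(g)/p_{k-1}(g)$ is at least $(1-\epsilon)^2$ times the other. Both are at most one, so (2.1) gives

$$|Y_k^c(s)-Y_k^c(g)|\le2\epsilon,\qquad k\le n.$$

For fixed $g$, the $Y_k^c(g)$ are martingale differences with conditional range at most one. By the lemma of Hoeffding (1963), $\exp\{\lambda\sum_{k\le j}a_kY_k^c(g)-\lambda^2\sum_{k\le j}a_k^2/8\}$ is a supermartingale in $j$ for every real $\lambda$. Consequently

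$$E\max_{g\in G}\Big|\sum_ka_kY_k^c(g)\Big|\le\Big\{\tfrac12\log(2|G|)\sum_ka_k^2\Big\}^{1/2},$$

and $\frac12\log(2|G|)\le t+8\log n$. Passing from $G$ to $S_0$ adds at most $2\epsilon+5\Delta_n(t)/\epsilon+2/n$. The choice $\epsilon=\max\{\Delta_n(t)^{1/2},1/n\}$ gives (2.4), which is trivial if this number is at least one. Under (2.5), take $t=cn$, and let $n\to\infty$ and then $c\to0$.

The same supermartingale gives $P(\max_{j\le n}|M_j(g)|>\epsilon n)\le2e^{-2\epsilon^2n}$. With $t=\epsilon^2n/2$ in the lemma, we obtain

$$P\Big(\max_{j\le n}\|M_j\|>3\epsilon n\Big)\le100n^9e^{-\epsilon^2n}+\frac5\epsilon\Delta_n(\epsilon^2n/2)+\frac2n.$$

Under (2.6) these bounds are summable along the powers of two, and the Borel–Cantelli lemma applies. □

**THEOREM 2.2.** *Let $\mu$ be a probability law on $\mathbb R$.*

*(a) $\|M_n\|/n\to0$ almost surely for every sequence whose terms all have law $\mu$ if and only if (1.2) holds.*

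*(b) $E\|M_n\|/n\to0$ for every such sequence if and only if (1.3) holds.*

*Both equivalences remain true if only stationary ergodic sequences are considered.*

PROOF. If $\mu\{x\}\ge e^{-t}$, then $\pi\le e^t\pi_k$ on the set $\{X_k=x\}$. Hence

$$\Delta_n(t)\le n\,\mu(\iota>t).\tag{2.7}$$

So (1.2) implies (2.6), and (1.3) implies (2.5). This proves sufficiency.

For necessity, suppose that (1.2) fails, as it must if (1.3) fails. We construct a stationary ergodic sequence containing false alarms. At a suitable level, a false alarm looks exactly like a true alarm, and true alarms announce a run of large observations.

*Step 1: the scales.* Let $x_0$ be a median of $\mu$. The condition in question, (1.2) or (1.3), fails on at least one side of $x_0$. Changing $X_k$ to $-X_k$ complements the indicators at levels that are not atoms, so we may assume it fails on $(x_0,\infty)$. Put

$$\Gamma_m=\{x>x_0:\iota(x)>2^m\},\qquad b_m=\min\{\mu(\Gamma_m),2^{-m}\},\qquad u_m=b_m-b_{m+1}.$$

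Since $b_m=\sum_{j\ge m}u_j$, we have $\sum2^mu_m=\infty$. If (1.3) fails, we also have $\limsup2^mu_m>0$. Both properties persist when we retain only the $m\ge m_0$ with $u_m\ge4^{-m}$, as we do from now on. The constant $m_0$ is taken large enough for the inequalities below.

Rank a variable $X\sim\mu$ by the number of sets $\Gamma_m$ that contain it, breaking ties at random. This gives a uniform variable $V$ such that $V<b_m$ implies $X\in\Gamma_m$. Let $\mu_m$ be the law of $X$ given $b_{m+1}\le V<b_m$. Then $\mu_m(\Gamma_m)=1$ and $\sum u_m\mu_m\le\mu$. Every atom of $\mu_m$ has mass at most

$$\eta_m=4^m\exp(-2^m).$$

Let $Q_m$ be the quantile function of $\mu_m$. With $U$ uniform on $(0,1/4)$, put $B=Q_m(U)$ and $A=Q_m(U+2\eta_m)$. Then $x_0<B<A$, and the laws of $A$ and $B$ are each at most $4\mu_m$. For every $s$,

$$P(B\le s<A)\le8\eta_m,\qquad\text{and}\qquad B\le s<A\ \text{ implies }\ \mu_m(s,\infty)\ge\tfrac12.\tag{2.8}$$

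*Step 2: the sequence.* Put $L_m=2^{m-6}$. The symbol $\circ$ will stand for a fresh draw from $\mu$ conditioned on $(-\infty,x_0]$. Time is divided into frames of 43 positions. A frame consists of one $\circ$, then a *signal pair*, then 20 *twins*. A twin is a pair of adjacent positions holding the same value.

The signal pairs of successive frames are filled by independent messages laid end to end, forming a stationary renewal process. There are three kinds of message.

* With probability $u_m/2$, a *false alarm of order $m$*. It consists of $(A,B)$, then $m$ pairs $(\circ,\circ)$, then $(A,A)$, with $A,B$ as in Step 1.
* With probability $u_m/(2L_m)$, a *true alarm of order $m$*. It consists of $(C,\circ)$, then $m$ pairs $(\circ,\circ)$, then $(C,C)$, with $C\sim\mu_m$. It carries an independent coin for each twin in the $L_m$ frames following its end. Each coin shows heads with probability $0.9$.
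* Otherwise, the single pair $(\circ,\circ)$.

For large $m_0$ the mean message length is at most $1.1$. A twin receives the largest $C$ among the true alarms whose coin for that twin shows heads. These alarms are finite in number almost surely. If there are none, the twin receives a fresh draw from a law $\mu^*$, chosen below. Finally, time $0$ is placed uniformly at random in frame $0$.

The sequence of frames is a factor of a stationary renewal process with independent marks, so it is ergodic. The sequence $(X_k)$ comes from a tower of constant height over it, and is therefore stationary and ergodic.

Let $\nu$ be the law of $X_0$ restricted to the event that $X_0$ is not a draw from $\mu^*$. This subprobability measure does not depend on $\mu^*$. On $(-\infty,x_0]$ we have $\nu\le(6/43)\mu$. At most one message starts in each frame, so on $(x_0,\infty)$,

$$\nu\le\frac1{43}\sum_m\frac{u_m}2\Big(16+\frac{3+40L_m}{L_m}\Big)\mu_m\le\sum_mu_m\mu_m\le\mu.$$

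Taking $\mu^*$ proportional to $\mu-\nu$ makes the marginal exactly $\mu$.

*Step 3: the view from one level.* Fix $s>x_0$, and call position $k$ *high* if $X_k>s$. A high position with no high neighbor can only be the first entry of the opening pair of an alarm. It therefore reveals the frame boundaries. The distance to the next signal pair with a high entry then reveals the order of the alarm.

Suppose $\mu_m(s,\infty)\ge1/2$. Let $k$ be the first position of a twin in one of the $L_m$ frames after frame $r+m+1$, where $r\ge1$. Let $\mathcal A$ be an atom of $\sigma(W_{k-1}(s))$, of positive probability, that reveals in this way an alarm of order $m$ starting in frame $r$. We claim that

$$P(X_k>s\mid\mathcal A)\ge0.8.\tag{2.9}$$

On $\mathcal A$ the alarm is either false with $B\le s<A$, or true with $C>s$. Condition on the position of time $0$ and on a message starting in frame $r$. This message is then independent of the other messages and draws. Compare two possibilities for it:

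* It is a false alarm of order $m$ with $B\le s<A$. This has probability at most $4\eta_mu_m$.
* It is a true alarm of order $m$ with $C>s$, and all its coins show tails. This has probability at least $u_m10^{-20L_m}/(4L_m)$.

The two possibilities give the indicators at level $s$ the same conditional law. Therefore

$$P(\text{the alarm is false}\mid\mathcal A)\le16\eta_mL_m10^{20L_m}\le0.1$$

for large $m_0$, because $20\log10<64$. If the alarm is true, its coin for position $k$ has had no effect on the past, and heads forces $X_k\ge C>s$. This proves (2.9).

Now $Y_k^c(s)=P(X_k>s\mid W_{k-1}(s))-1\{X_k>s\}$. Once the frame boundaries are known, this vanishes at the first position of a frame and at the second position of a twin. The signal pair contributes at least $-2$. Thus, over any one of these $L_m$ frames,

$$\sum_{k\text{ in the frame}}Y_k^c(s)\ge14-\tfrac12\,\#\{k\text{ in the frame}:X_k>x_0\}.\tag{2.10}$$

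*Step 4: failure of convergence.* Number consecutively the messages that start in frame $1$ or later. Let $D_m$ be the event that some message with number in $(L_m/4,L_m/2]$ is a false alarm of order $m$. The $D_m$ are independent. Since $2^mu_m\le1$, we have $P(D_m)\ge c\,2^mu_m$ for an absolute constant $c>0$.

By the strong law for the message lengths, almost surely for all large $m$, such an alarm starts in a frame $r\in(L_m/4,\,0.6L_m]$. The $L_m$ frames after its end then include the $L_m/2$ frames numbered in $(3L_m/4,5L_m/4]$. Choose a rational $s\in(B,A)$. By (2.8), Step 3 applies at this level.

By the ergodic theorem, the proportion of positions in these frames with $X_k>x_0$ is at most $1/2+o(1)$. So by (2.10), the sum of $Y_k^c(s)$ over them is at least

$$\big(14-\tfrac{43}4-o(1)\big)\frac{L_m}2.$$

Put $n_m=43\cdot3L_m/4$ and $n_m'=43\cdot5L_m/4$. The frames in question differ from $(n_m,n_m']$ by a bounded number of positions. Hence, almost surely for all large $m$,

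$$D_m\quad\text{implies}\quad\|M_{n_m}\|+\|M_{n_m'}\|\ge L_m.$$

Since $\sum P(D_m)=\infty$, we get $\limsup\|M_n\|/n>0$ almost surely. If (1.3) fails, then $\limsup P(D_m)>0$, so $\|M_n\|/n$ does not tend to zero even in probability. □

REMARK 2.1. The two parts of the theorem describe different sets of laws. If $\mu\{j\}$ is proportional to $1/(j\log^2j\,\log\log j)$ for $j\ge3$, then (1.3) holds and (1.2) fails. If it is proportional to $1/(j\log^2j)$, both fail.

## 3. The Scope of the Conditions

Theorem 2.2 concerns the worst dependence compatible with a marginal. For a particular sequence, Theorem 2.1 can give much more.

Let $(X_k)_{k\in\mathbb Z}$ be stationary, and suppose the mutual information $I(X_0;(X_j)_{j\ne0})$ is finite. Let $i$ be the corresponding information density, that is, the logarithm of the likelihood ratio of the joint law to the product law. Then $\Delta_n(t)\le nP(i>t)$ and $Ei^+<\infty$. So (2.6) holds, and (1.1) holds almost surely. For a Markov chain it suffices that $I(X_0;X_1)<\infty$, because

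$$I(X_0;(X_j)_{j\ne0})=I(X_0;X_{-1},X_1)\le2I(X_0;X_1).$$

Next let $(X_1,\ldots,X_n)$ be Gaussian, and let $\lambda_n>0$ be the least eigenvalue of its correlation matrix. The ratio of the conditional density of $X_k$ given the other variables to its marginal density is at most $\lambda_n^{-1/2}\exp(\xi_k^2/2)$, where $\xi_k$ is $X_k$ standardized. For $t=\frac12\log(1/\lambda_n)+3\log n$ this gives $\Delta_n(t)\le n^{-2}$. Hence $E\|M_n\|/n=O(\{n^{-1}\log(n/\lambda_n)\}^{1/2})$.

**The logarithm in (2.4) cannot be removed.** Put $\epsilon=\frac16(\log n/n)^{1/2}$. For large $n$, choose $R=\lceil n^{1/4}\rceil$ disjoint intervals of length $4\epsilon$ in $[1/4,1/2]$, with midpoints $s_1,\ldots,s_R$. Let $U$ be uniform on $\{1,\ldots,R\}$. Given $U$, let the $X_k$ be independent with density $3/2$ on the left half of the $U$th interval, $1/2$ on its right half, and $1$ elsewhere in $[0,1]$. Then $\Delta_n(\log3)=0$.

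At level $s_u$ the success probability is $s_u+\epsilon$ if $U=u$, and $s_u$ otherwise. The posterior probability of $U=u$ given $W_{k-1}(s_u)$ is at most the likelihood ratio divided by $R-1$. Its expectation given $U=u$ is thus at most $(1+6\epsilon^2)^n/(R-1)$, which tends to zero. It follows that $E\|M_n\|/n\ge(1-o(1))\epsilon$.

**Mixing cannot replace the information condition.** For $m\ge1$ and $1\le u\le2^{2^m}$, choose disjoint intervals $[b_{m,u},a_{m,u}]$ of positive length in $(m,m+\frac12)$. Choose distinct points $g_m,e_m,e_m'$ in $(m+\frac12,m+1)$. Consider the following stationary Markov chain.

* From $0$ it moves to $a_{m,u}$ with probability $2^{-m-2}2^{-2^m}$, moves to $g_m$ with probability $2^{-m-2}$, and stays put with probability $1/2$.
* The moves $a_{m,u}\to b_{m,u}\to0$, $g_m\to-m$ and $e_m\to e_m'\to0$ are deterministic.
* From $-m$ it stays put or moves to $e_m$, with probability $1/2$ each.

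From every state the chain is at $0$ four steps later with probability at least $1/16$. It is therefore uniformly ergodic.

At a level $s\in(b_{m,u},a_{m,u})$, an isolated high position is either $a_{m,u}$ or some $g_l$ with $l\ge m$, entered from $0$. After $j$ further positions that are not high, where $1\le j\le2^m$, the odds in favor of the second explanation are at least $2^{2^m-j}\ge1$. So the conditional probability that the next position is high is at least $1/4$.

Consider the event that the chain visits some $a_{m,u}$ at time $r$ and then avoids all $a_{l,u'}$ and $g_l$ with $l\ge m$ for $2^m$ steps. For $2\le r\le2^{m-1}$ these events are disjoint, and each has probability at least a constant times $2^{-m}$. On their union, some $s$ has $Y_k^c(s)\ge1/4$ for all $2^{m-1}+2\le k\le2^m$. Hence (1.1) fails in probability.

This chain has a discrete marginal, with distribution function $F$ say. Its uncentered indicators therefore satisfy even the strong equicontinuity condition (1.2) of Datta and Hannan (1997), for the pseudometric $|F(s)-F(s')|$.

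**Equicontinuity of the centered summands does not suffice either.** Theorem 2.1 of Datta and Hannan asserts a uniform $L_1$ law under two hypotheses. The centered summands must be uniformly integrable. Also, the averaged conditional expectation, given the past at $s$, of their oscillation near $s$ must be small uniformly in $s$. The following array satisfies both hypotheses.

For each $n$, let $U$ be uniform on $\{j4^{-n}:1\le j\le4^n\}$, and let the $\xi_k$ be fair bits, all independent. For rational $s\in[0,1]$ and $k\le n$, put

$$Z_k(s)=\max(\xi_k,1\{U=s\}),$$

and center it at its own past. The conditional probability of $U=s$ never exceeds $2^{-n}$. So the oscillation of $Z_k^c$ within distance $\rho$ of $s$ is at most $1\{|U-s|<\rho\}+2^{-n}$. Its conditional expectation is at most $2\rho+o(1)$, uniformly in $s$ and $k$. Nevertheless,

$$n^{-1}\sum_kZ_k^c(U)\ge\tfrac12-2^{-n}.$$

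Their step (2.9) needs the oscillations near $s$ to be adapted to the filtration at $s$. This holds for a common filtration, so their applications are not affected.

## 4. Two Statistical Applications

4.1. *The likelihood of a clipped series.* Let $(X_k)$ be stationary and ergodic. Put $\ell_n(s)=-n^{-1}\log p_n(s)$, and let $h(s)$ be the entropy rate of $(Y_k(s))_k$. The Shannon–McMillan–Breiman theorem (Breiman, 1957) states that $\ell_n(s)\to h(s)$ almost surely for each fixed $s$. Chung (1961) extended it to a single countable partition of finite entropy. When the level is chosen from the data, uniformity in $s$ is needed, and finite entropy is again the relevant condition.

**THEOREM 4.1.** *For a stationary ergodic sequence, $\|\ell_n-h\|\to0$ in probability under (2.5), and almost surely under (2.6). The convergence holds almost surely for every stationary ergodic sequence with marginal $\mu$ if and only if (1.2) holds. It holds in probability for every such sequence if and only if (1.3) holds.*

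PROOF. We combine Lemma 2.1 with the usual count of words in a Hamming ball (see Shields, 1996). Let $\phi$ be the binary entropy function and $F$ the marginal distribution function. Fix $0<\rho<1/4$.

Choose a finite $T\subset S$ such that every $s\in S$ has some $d(s)\in T$ with $|F(s)-F(d(s))|<\rho$. Fano's inequality gives $|h(s)-h(d(s))|\le\phi(\rho)$. By the ergodic Glivenko–Cantelli theorem, almost surely for all large $j$ and all $s$, the words $W_j(s)$ and $W_j(d(s))$ differ in at most $2\rho j$ places.

Fix levels $g,d$ and $j\le n$. Call two words of length $j$ *close* if they differ in at most $2\rho n$ places. Each word is close to at most $e^{n\phi(2\rho)}$ words. Also,

$$P(W_j(g)=v,\ W_j(d)=v')\le\min\{p(v,g),p(v',d)\}.$$

Summing over close pairs gives

$$P\big(W_j(g),W_j(d)\text{ are close},\ j|\ell_j(g)-\ell_j(d)|>\lambda\big)\le2e^{n\phi(2\rho)-\lambda}.$$

Take $\lambda=n\{\phi(2\rho)+3\rho\}$, and apply Lemma 2.1 with $t=\rho n$ and $\epsilon=1/2$. Sum over $g\in G$, $d\in T$ and $j\le n$, and let $S_0$ increase to $S$. Outside an event of probability at most

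$$100|T|n^{10}e^{-\rho n}+10\Delta_n(\rho n)+2/n,$$

we have $j|\ell_j(s)-\ell_j(d)|\le\lambda+\log2$ whenever $s\in S$, $d\in T$, $j\le n$, and $W_j(s),W_j(d)$ are close. For $n/2<j\le n$ this bounds $|\ell_j(s)-\ell_j(d(s))|$ by $2\phi(2\rho)+6\rho+o(1)$.

The exceptional probabilities tend to zero under (2.5), and are summable along the powers of two under (2.6). Apply the Shannon–McMillan–Breiman theorem at the finitely many levels in $T$, and let $\rho\to0$. This proves the first assertion. Sufficiency of (1.2) and (1.3) then follows from (2.7).

For necessity, use the construction in the proof of Theorem 2.2 with the true alarms omitted. The marginal can still be made equal to $\mu$. On $D_m$, for large $m$, the false alarm ends before time $n=2^{m-1}$, because $43\cdot0.6L_m<0.41\cdot2^m$. At a level $s\in(B,A)$, the word $W_n(s)$ can now arise only from a false alarm of order $m$, at a specified time, with $B\le s<A$. Hence $p_n(s)\le8\eta_m$, and $\ell_n(s)\ge2-o(1)$. Since $h(s)\le\log2$, the two conclusions follow from the properties of $D_m$ in Step 4. □

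4.2. *Forecasts in a compound model.* Let $\theta_1,\ldots,\theta_n$ have an arbitrary joint prior. Given these parameters, let the $X_k$ be independent with densities $f_{\theta_k}$, where $\underline f\le f_\theta\le\bar f$ for all $\theta$. The marginal density of $X_k$ and its conditional density given the other observations are both mixtures of the $f_\theta$. Hence

$$\Delta_n(t)\le n\sup_\theta P_\theta\big(\log(\bar f/\underline f)>t\big).$$

If $\log(\bar f/\underline f)$ is uniformly integrable under the laws $P_\theta$, then (2.4) gives $E\|M_n\|/n\to0$ uniformly over all priors. Thus Bayes forecasts of the events $\{X_k\le s\}$, computed separately from each clipped series, agree on average with the empirical distribution function at all levels at once. For $N(\theta,1)$ observations with $\theta$ in a bounded interval, the rate is $O(\{\log n/n\}^{1/2})$.
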